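# One dominating curve for the Poisson-Poisson distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Devroye (1989) showed that Poisson-Poisson (generalized Poisson) variates can be generated in expected time bounded uniformly over $p>0$ and $0\le\lambda\le1$, when real arithmetic and elementary functions have unit cost. We give a short proof that uses one rejection algorithm and no subdivision of the parameter space. The expected number of iterations is exactly $1+e^{-p}+2/(2p+1)$. This is less than 4, and it tends to 1 as $p\to\infty$, uniformly in $\lambda$. The underlying inequality also yields generators for the Ressel densities.

## 1. Introduction

The Poisson-Poisson distribution of Consul and Jain (1973), with parameters $p>0$ and $\lambda\in[0,1]$, is the probability vector

$$
p_n=\frac{p\,(p+\lambda n)^{n-1}e^{-(p+\lambda n)}}{n!},\qquad n\ge 0. \tag{1}
$$

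It includes the Poisson distribution ($\lambda=0$), the Abel distribution ($\lambda=1$), which has infinite mean, and the Haight mixture distribution ($\lambda=p$).

Devroye (1989) proved that the whole family can be sampled in uniformly bounded expected time. He divides the parameter space into three regions and designs an algorithm for each, using normal, exponential, geometric and polynomial dominating curves. His Theorems C1–C3 analyze these algorithms, with the uniform bound in the third region left to the reader. He also shows that the expected number of iterations, $E(N)$, can be made to tend to 1 as $p\to\infty$ for fixed $\lambda<1$.

Later work on generating (1) includes Demirtas (2017) and Li, Demirtas and Chen (2020), but we know of no second proof of the uniform bound. The universal generator of Barabesi and Pratelli (2012) requires a finite variance, which excludes $\lambda=1$. For $\lambda=0$, Greaves (2026) has a generator with no loop at all.

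The family has both normal and inverse gaussian limit laws (Consul and Shenton, 1973). Devroye (1989, section 5.3) mentions rejection from the inverse gaussian law as a possible improvement in the Abel case, without pursuing it. We show that a shifted inverse gaussian curve, together with an atom at zero, works for all parameter values. The results are as follows.

A. For all $p>0$ and $\lambda\in[0,1]$, the algorithm of section 4.1 is exact, has $E(N)<4$, and takes uniformly bounded expected time.

B. For the same algorithm, $E(N)\to1$ as $p\to\infty$, uniformly in $\lambda\in[0,1]$. In the Abel case, the earlier limit was $2.4811\ldots$.

The proof of A and B consists of two inequalities (section 2), the standard inverse gaussian generator (section 3), and a one-line integral. The only estimate taken from elsewhere is Stirling's formula (Whittaker and Watson, 1927, p. 253): for real $a>0$,

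$$
\Gamma(a+1)=\sqrt{2\pi}\,a^{a+1/2}e^{-a}\,e^{\theta/(12a)}\quad\text{for some }\theta=\theta(a)\in[0,1]. \tag{2}
$$

Section 4.2, on small $p$, and section 5, on the Ressel densities, are by-products that are not needed for A and B. All proofs are in the appendix.

We work with exact real numbers. Arithmetic operations, comparisons, square roots, $\exp$, $\log$, the integer part $\lfloor\cdot\rfloor$, and the generation of a uniform or standard normal variate each take one unit of time. Factorials are not assumed to have unit cost.

## 2. Bounds for the distribution

Our starting point is a bound in which the argument $n$ and the quantity $p+\lambda n$ are replaced by unrelated variables.

**Lemma B1. A local Bernstein bound.** *Let $a\ge1$ and $\mu>0$ be real, and put $v=(a+2\mu)/3$. Then*

$$
\frac{\mu^{a-1}e^{-\mu}}{\Gamma(a+1)}\le\frac1{\sqrt{2\pi v^3}}\exp\left(-\frac{(a-\mu)^2}{2v+1}\right).
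$$

The choice of $v$ comes from the classical inequality $a\log(a/\mu)-a+\mu\ge(a-\mu)^2/(2v)$, familiar from proofs of the inequalities of Bernstein and Pinsker (see e.g. Kemperman, 1969). The point of Lemma B1 is that the same $v$ also appears in front of the exponential. When $a=n$ and $\mu=p+\lambda n$, both $v$ and $a-\mu$ are affine in $n$, so the bound is nearly an inverse gaussian density.

Accordingly, put

$$
\delta=1-\lambda,\qquad \beta=\frac{1+2\lambda}{3},\qquad c=1+\frac{2}{2p+1},\qquad v(x)=\frac{2p}{3}+\beta x,
$$

and define, for $v(x)>0$,

$$
g(x)=\frac{p}{\sqrt{2\pi c\,v(x)^3}}\exp\left(-\frac{(\delta x-p)^2}{2c\,v(x)}\right).
$$

Set $g=0$ elsewhere. We record the identity

$$
\beta(\delta x-p)=\delta v(x)-p. \tag{3}
$$

**Lemma B2. The dominating curve.** *For all $p>0$, $\lambda\in[0,1]$, integers $n\ge1$ and $|t|\le1/2$,*

$$
p_n\le c\;\frac{g(n+t)+g(n-t)}2. \tag{4}
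$$

## 3. Design of the generator

The function $g$ is a shifted inverse gaussian density when $\lambda<1$, and a shifted Lévy density when $\lambda=1$. The method of Michael, Schucany and Haas (1976) can be written so as to cover both.

**Lemma G1. Sampling from $g$.** (Michael, Schucany and Haas, 1976.) *Let $Z$ be standard normal, $\sigma=\beta\sqrt c$, and*

$$
R=\left(\frac{2p}{\sigma|Z|+\sqrt{\sigma^2Z^2+4p\delta}}\right)^2 .
$$

*Given $Z$, put $T=R$ with probability $p/(p+\delta R)$, and $T=p^2/(\delta^2R)$ otherwise. Then $Y=(T-2p/3)/\beta$ has density $g$.*

We round $Y$ to the nearest integer $X$. An ordinary rejection test would compare $p_X$ with $g(Y)$, and the slope of $g$ near $X$ would then have to be controlled. We compare $p_X$ instead with the average of $g$ at $Y$ and at its mirror image $2X-Y$. The slope cancels, which is why (4) is easy to prove.

Domination on average over a cell is also the basis of rejection-inversion (Hörmann and Derflinger, 1996), and reflections are used in patchwork rejection (Stadlober and Zechner, 1999). The two-point average lets us avoid evaluating the integral of $g$.

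## 4. The Poisson-Poisson family

### 4.1. The entire parameter space

Each iteration below uses at most two uniform variates and one normal variate, all independent. The second condition in the UNTIL line is evaluated only when $X\ge1$.

**Poisson-Poisson generator**

```
[SET-UP]
  δ ← 1 − λ,  β ← (1 + 2λ)/3,  c ← 1 + 2/(2p + 1),  σ ← β√c.

[GENERATOR]
  REPEAT
    Draw U uniformly from [−exp(−p), c].
    IF U < 0 THEN RETURN 0.
    Draw Z standard normal and V uniform on [0, 1].
    T ← ( 2p / (σ|Z| + √(σ²Z² + 4pδ)) )².
    IF V(p + δT) > p THEN T ← p²/(δ²T).
    Y ← (T − 2p/3)/β,  X ← ⌊Y + 1/2⌋.
  UNTIL X ≥ 1 AND U·(g(Y) + g(2X − Y)) ≤ 2p_X.
  RETURN X.
```

The final test is first tried with the two bounds on $X!$ given by (2). Only if these do not decide it is $X!$ computed, by multiplication. This is the usual squeeze for factorials (Devroye, 1986, chapter X).

**Theorem G1. Correctness and complexity.** *For every $p>0$ and $\lambda\in[0,1]$, the algorithm halts with probability one and returns a variate with distribution (1). Its number of iterations is geometrically distributed, with*

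$$
E(N)=1+e^{-p}+\frac2{2p+1}<4 .
$$

*In particular, $E(N)\to1$ as $p\to\infty$, uniformly in $\lambda$. In the model of section 1, the expected time, including the set-up and all factorials, is bounded by an absolute constant.*

### 4.2. A variant for small $p$

As $p\downarrow0$, Devroye's polynomial dominating curve has $E(N)\to1$, whereas the algorithm above has $E(N)\to4$. His bound can be recovered by discarding the exponential factor in Lemma B1. Put

$$
h(x)=\frac p{\sqrt{2\pi v(x)^3}}\quad (x\ge\tfrac12),\qquad b=\int_{1/2}^\infty h(x)\,dx=\frac{p\sqrt{2/\pi}}{\beta\sqrt{v(1/2)}} .
$$

In the generator, replace $c$ by $b$ and $g$ by $h/b$, and obtain $T$ simply as $v(1/2)/V^2$.

**Theorem G2. Complexity of the variant.** *For every $p>0$ and $\lambda\in[0,1]$, the variant returns a variate with distribution (1), and*

$$
E(N)=e^{-p}+b\le e^{-p}+p\,e^{2-\lambda-\min(\lambda,p)}\sqrt{2/\pi}.
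$$

The right-hand side is the value of $E(N)$ in Theorem C1 of Devroye (1989).

## 5. The Ressel densities

The Ressel density with parameter $p>0$ is

$$
f(x)=\frac{p\,x^{x+p-1}e^{-x}}{\Gamma(x+p+1)},\qquad x>0 .
$$

This is $p$ times the left-hand side of Lemma B1, with $a=x+p$ and $\mu=x$. No rounding is involved, so ordinary rejection applies. In this section we count iterations only, and assume that $\Gamma$ can be evaluated.

**Theorem R1. Complexity.**

A. *Let $p\ge1$ and $\kappa=1+3/(2p)$. Then $f$ is at most $\sqrt\kappa$ times the density of $p^2/(\kappa Z^2)-p/3$, where $Z$ is standard normal. Rejection from this curve has $E(N)=\sqrt{1+3/(2p)}$.*

B. *Let $0<p<1$. Then $f(x)\le\frac87\,p\,x^{p-1}$ for $0<x<1$, and $f(x)\le p/\sqrt{2\pi x^3}$ for $x\ge1$. Rejection from this curve has $E(N)=\frac87+p\sqrt{2/\pi}<2$.*

The two pieces in B are sampled as $V^{1/p}$ and $V^{-2}$, with $V$ uniform on $[0,1]$.

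## 6. Appendix

**Proof of Lemma B1.** Fix $a$, regard $v$ and $w=v+1/2$ as functions of $\mu$, and set

$$
F(\mu)=(a-1)\log\mu-\mu+\frac32\log v+\frac{(a-\mu)^2}{2w}.
$$

Using $v'=w'=2/3$ and $a-\mu=3(v-\mu)$, we find

$$
\begin{aligned}
F'(\mu)&=\frac{a-\mu}{\mu}-\left(\frac1\mu-\frac1v\right)-\frac{a-\mu}{w}-\frac{(a-\mu)^2}{3w^2}\\
&=\frac{a-\mu}{\mu}\left(1-\frac1{3v}-\frac\mu w-\frac{\mu(v-\mu)}{w^2}\right)\\
&=\frac{a-\mu}{\mu}\left(\frac{(w-\mu)^2+\mu/2}{w^2}-\frac1{3v}\right).
\end{aligned}
$$

The last factor is nonnegative. Indeed, by the Cauchy–Schwarz inequality,

$$
w^2=\big((w-\mu)+\mu\big)^2\le\big((w-\mu)^2+\mu/2\big)(1+2\mu),
$$

and $1+2\mu\le a+2\mu=3v$. So $F$ is largest at $\mu=a$, and (2) gives

$$
e^{F(\mu)}\le e^{F(a)}=a^{a+1/2}e^{-a}\le\Gamma(a+1)/\sqrt{2\pi}.
$$

This is the claimed inequality. ∎

**Proof of Lemma B2.** Write $v=v(n)$. Since $n\ge1$, we have $v\ge(2p+1)/3$, that is,

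$$
(c-1)\,v\ge 2/3 . \tag{5}
$$

In particular $2v+1\le2cv$. Lemma B1 with $a=n$ and $\mu=p+\lambda n$, for which $(a+2\mu)/3=v(n)$, therefore gives

$$
p_n\le\sqrt c\;g(n). \tag{6}
$$

Next put $v_\pm=v(n\pm t)=v\pm\beta t$. Then $v_\pm\ge2p/3$ and $v_+v_-\le v^2$, and

$$
\frac1{v_+}+\frac1{v_-}-\frac2v=\frac{2\beta^2t^2}{v\,v_+v_-}.
$$

By (3), the exponent in $g(x)$ is $-p^2/(2c\beta^2v(x))$ plus an affine function of $x$. The affine part cancels in the ratio

$$
\frac{g(n+t)\,g(n-t)}{g(n)^2}
=\left(\frac{v^2}{v_+v_-}\right)^{3/2}\exp\left(-\frac{p^2t^2}{c\,v\,v_+v_-}\right)
\ge\exp\left(-\frac9{16cv}\right)\ge\frac1c .
$$

The last step holds because $9/16<2/3$, so that (5) gives $9/(16cv)\le(c-1)/c\le\log c$. Together with (6), this yields $p_n\le c\sqrt{g(n+t)g(n-t)}$. The arithmetic-geometric mean inequality now gives (4). ∎

**Proof of Lemma G1.** For $s>0$, let $z(s)=(\delta s-p)/(\sigma\sqrt s)$, so that $z'(s)=(p+\delta s)/(2\sigma s^{3/2})>0$. Almost surely, the solutions of $|z(s)|=|Z|$ are $R$ and, if $\delta>0$, also $p^2/(\delta^2R)$. Each solution $s$ is selected with probability $p/(p+\delta s)$. Writing $\varphi$ for the standard normal density, we see that $T$ has density

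$$
2\varphi(z(s))\,z'(s)\,\frac p{p+\delta s}=\frac{p\,\varphi(z(s))}{\sigma s^{3/2}} .
$$

By (3), $z(v(x))=(\delta x-p)/\sqrt{c\,v(x)}$. The substitution $s=v(x)$, $ds=\beta\,dx$, thus gives the density $g$. ∎

**Proof of Theorem G1.** Put $A=c+e^{-p}$. A given iteration returns 0 with probability $e^{-p}/A=p_0/A$.

Suppose that $Y=n+t$ with $n\ge1$ and $|t|<1/2$. The iteration returns $n$ exactly when

$$
0\le U\le r:=\frac{2p_n}{g(n+t)+g(n-t)},
$$

and $r\le c$ by Lemma B2. By Lemma G1, the probability that an iteration returns $n$ is therefore

$$
\frac{p_n}{A}\int_{-1/2}^{1/2}\frac{2g(n+t)}{g(n+t)+g(n-t)}\,dt=\frac{p_n}A ,
$$

because the values of the integrand at $t$ and $-t$ add up to 2. Each iteration thus halts with probability $1/A$. The iterations are independent, so the output has distribution (1), and $N$ is geometric with mean $A$.

Everything except the factorial takes bounded time per iteration. Given $Y$, with $X=n\ge1$, formula (2) places $r$ in an interval $[r_0,\,r_0e^{1/(12n)}]$ whose endpoints are computed in bounded time. Since $r_0\le r\le c$, its length is at most

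$$
c\,(e^{1/(12n)}-1)\le\frac{c}{12n-1}\le\frac{c}{11n}.
$$

The exact value of $n!$ is needed only if $U$ falls in this interval. That has probability at most $1/(11n)$, and the computation takes $O(n)$ time. The expected cost of an iteration is therefore bounded by an absolute constant. Wald's identity and $E(N)<4$ complete the proof. ∎

**Proof of Theorem G2.** Lemma B1 and the convexity of $h$ give

$$
p_n\le h(n)\le\frac{h(n+t)+h(n-t)}2,\qquad n\ge1,\ |t|\le\tfrac12 .
$$

Also $P(T>s)=\sqrt{v(1/2)/s}$ for $s\ge v(1/2)$, so $Y$ has density $h/b$. The proof of Theorem G1 now applies unchanged, and gives correctness and $E(N)=e^{-p}+b$.

Let $m=\min(\lambda,p)$. Since $v(1/2)\ge2m/3+\beta/2$, the stated bound follows from

$$
\beta\sqrt{2m/3+\beta/2}\;e^{2-\lambda-m}\ge1 .
$$

The left-hand side is log-concave in $(\lambda,m)$ on the triangle $0\le m\le\lambda\le1$, so it is smallest at a vertex. Its values at the vertices are $e^2/\sqrt{54}$, $e/\sqrt2$ and $\sqrt{7/6}$, all greater than 1. ∎

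**Proof of Theorem R1.** Whenever $x+p\ge1$, Lemma B1 gives

$$
f(x)\le\frac p{\sqrt{2\pi v^3}}\exp\left(-\frac{p^2}{2v+1}\right),\qquad v=x+\frac p3 . \tag{7}
$$

For A, note that $v\ge p/3$ implies $2v+1\le2\kappa v$. The claim follows, since $p^2/(\kappa Z^2)$ has density $p\,(2\pi\kappa v^3)^{-1/2}e^{-p^2/(2\kappa v)}$ on $v>0$.

For B, the bound for $x\ge1$ follows from (7) and $v\ge x$. For $x<1$, use $x^xe^{-x}\le1$ and the fact that the minimum of $\Gamma$ on $(0,\infty)$ is $0.8856\ldots>7/8$.

In both cases, $E(N)$ is the area under the dominating curve. ∎
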